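# Semidefinite representability of the Brockett minimum for symplectic eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum of the Brockett cost function over the symplectic matrices is a weighted sum of symplectic eigenvalues, and it depends concavely on the given positive-definite matrix. Its orthogonal counterpart is described by a semidefinite program for all weights. We prove that the symplectic minimum has such a description if and only if all weights except the largest coincide. For $2\le k<n$, the sum of the $k$ smallest symplectic eigenvalues of a $2n\times 2n$ matrix cannot even be approximated within a constant factor by a semidefinite representable function, whatever the size of the representation. The same holds for Uhlmann's intermediate partial fidelities. On matrices of bounded condition number an exact representation always exists, but outside the exceptional family of weights its size must grow with the bound.

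## 1. Introduction

By a theorem of Williamson [Wi], every symmetric positive-definite (spd) matrix $M\in\mathbb R^{2n\times 2n}$ can be written as
$$
M=S^T\operatorname{diag}(D,D)\,S,\qquad S^TJS=J:=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},\tag{1.1}
$$
where $D=\operatorname{diag}(d_1,\dots,d_n)$ and $0<d_1\le\dots\le d_n$. The numbers $d_j=d_j(M)$ are the *symplectic eigenvalues* of $M$. Fix weights
$$
\nu_1\ge\dots\ge\nu_k>0=\nu_{k+1}=\dots=\nu_n,\qquad 1\le k\le n,
$$
put $N=\operatorname{diag}(\nu_1,\dots,\nu_n)$ and $\tilde N=\operatorname{diag}(N,N)$, and define
$$
f(M,X)=\tfrac12\operatorname{tr}(\tilde NX^TMX),\qquad \phi_\nu(M)=\sum_{j=1}^n\nu_jd_j(M).
$$
Up to a factor and the order of the weights, $f$ is the *Brockett cost function* studied by Son [So]. He showed that, for distinct $\nu_1,\dots,\nu_k$, its stationary points under the symplecticity constraint yield symplectic eigenvectors, and that its minimum is $\phi_\nu(M)$. Equal positive weights give the trace minimization theorem of [Hi, BJ], which is the basis of the algorithm in [SAGS].

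As a minimum of linear functions of $M$, the function $\phi_\nu$ is concave. Bounding it from below is therefore a convex constraint, for instance on a covariance matrix or a quadratic Hamiltonian. We ask whether this constraint can be written as a linear matrix inequality (LMI) with auxiliary variables, that is, whether $\phi_\nu$ is *semidefinite representable*.

For ordinary eigenvalues, the answer is yes for all weights [BN]. More generally, Bettiol, Kummer, and Mendes [BKM, Thm. B] proved that a convex set invariant under a polar representation of a compact group is semidefinite representable exactly when its set of "spectra" is. In the symplectic setting, $d_1$ is representable through the uncertainty relation [SMD]. On block diagonal matrices, $d_1+\dots+d_n$ is the quantum fidelity, which is representable as well [Wa].

The closest negative result we know of is due to Xie, Zhu, and Tang [XZT, proof of Thm. 5.1]. They show that the Lagrangian dual of the symplectic trace problem has a gap when $d_1<d_k$. This rules out one particular relaxation. Convex semialgebraic sets with no representation at all were first found by Scheiderer [Sc]. Later examples include sets of separable states [Fa], copositive cones [BKT], and some hyperbolicity cones [OA]. To our knowledge, the question has not been considered for symplectic eigenvalues.

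Our main results are the following.

1. The function $\phi_\nu$ is semidefinite representable if and only if $\nu_2=\dots=\nu_n$ (Theorem 3.6).
2. It is within a constant factor of a semidefinite representable function if and only if $k=1$ or $k=n$ (Theorem 3.6).
3. For all weights, it is representable on the matrices of condition number at most $\kappa$. Unless $\nu_2=\dots=\nu_n$, the required size tends to infinity with $\kappa$ (Theorem 3.9).

By the third result, the obstruction behind the first two cannot be seen on any compact set of spd matrices.

Section 2 collects background material, section 3 contains the results and their proofs, and section 4 ends with two open questions.

**Notation.** We write $\mathrm{Sp}(2n)$, $\mathrm{Sym}(n)$, $\mathrm{Skew}(n)$, and $\mathrm{SPD}(n)$ for the real symplectic, symmetric, skew-symmetric, and spd matrices, and
$$
\mathrm{BD}(2n)=\{\operatorname{diag}(A,B):A,B\in\mathrm{SPD}(n)\}.
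$$
The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $E_{ij}$ are the matrix units. If $\mathcal U$ is a space of real functions with basis $u=(u_1,\dots,u_m)^T$, then $\Sigma\mathcal U=\{u^TZu:Z\succeq0\}$ is its cone of sums of squares. Every element of $\Sigma\mathcal U$ is a sum of $m$ squares.

## 2. Preliminaries

We begin with the variational principle.

**Theorem 2.1** ([Hi, BJ, So]). *For every $M\in\mathrm{SPD}(2n)$, we have $\phi_\nu(M)=\min_{X\in\mathrm{Sp}(2n)}f(M,X)$. The minimum is attained at $X=S^{-1}$, with $S$ as in* (1.1).

The weights $(1,\dots,1,0,\dots,0)$ are treated in [Hi, BJ]. All other weights are nonnegative combinations of these, and the minimizer $S^{-1}$ is common to them.

A *spectrahedral shadow of size $p$*, or briefly a *shadow*, is a set
$$
\{\xi:\ \mathcal A(\xi,\eta)\succeq0\text{ for some }\eta\},
$$
where $\mathcal A$ is an affine map into $\mathrm{Sym}(p)$. A real function $\psi$ on a set $\mathcal D$ is *semidefinite representable* if its hypograph $\operatorname{hyp}\psi=\{(M,t):M\in\mathcal D,\ t\le\psi(M)\}$ is a shadow.

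We use three standard facts about semialgebraic sets [vdD]. Sets defined from them by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is piecewise continuous and monotone, so it converges at $+\infty$ if it is bounded.

The next lemma gathers the tools we need. Its first part is the factorization theorem of [GPT], in the form used in [Sc, Fa].

**Lemma 2.2.**

i) *Let $\mathcal K$ be a nonempty shadow of size $p$. The affine functions that are nonnegative on $\mathcal K$ form a shadow. Their restrictions to $\mathcal K$ all lie in $\Sigma\mathcal U$ for a single space $\mathcal U$ of functions on $\mathcal K$ with $\dim\mathcal U\le p^2+1$.*

ii) *Let $\mathcal U_t$ be spaces of functions on a set $\Omega$, each of dimension at most $m$. The pointwise limits of families $u_t\in\mathcal U_t$, taken as $t\to\infty$ or along a fixed ultrafilter, form a space of dimension at most $m$.*

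iii) *Let $\mathcal U$ and $\mathcal V$ be finite-dimensional spaces of functions on a semialgebraic set $\Omega$, where $\mathcal V$ consists of semialgebraic functions. Then $\mathcal V\cap\Sigma\mathcal U\subset\Sigma\mathcal U'$ for some finite-dimensional space $\mathcal U'$ of semialgebraic functions.*

*Proof.* i) Let $\mathcal S=\{\zeta=(\xi,\eta):\mathcal A(\zeta)\succeq0\}$ project onto $\mathcal K$, and let $\zeta_0$ lie in its relative interior. The kernel of $\mathcal A(\zeta_0)$ is annihilated by $\mathcal A(\zeta)$ for all $\zeta$ in the affine hull of $\mathcal S$. Restricting to this hull and removing the kernel, we may assume $\mathcal A(\zeta_0)\succ0$.

By semidefinite duality, an affine function $\ell$ is then nonnegative on $\mathcal K$ if and only if $\ell(\xi)=\operatorname{tr}(Z\mathcal A(\zeta))+c$ on the hull, for some $Z\succeq0$ and $c\ge0$. This proves the first claim. For the second, choose a point $\zeta(\xi)\in\mathcal S$ above each $\xi\in\mathcal K$. Let $\mathcal U$ be spanned by $1$ and the entries of $\mathcal A(\zeta(\xi))^{1/2}$, and note that $\ell=\|Z^{1/2}\mathcal A^{1/2}\|^2+c$.

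ii) If $m+1$ limits were linearly independent, their values at suitable $m+1$ points would form a nonsingular matrix. That matrix is a limit of singular matrices, a contradiction.

iii) Let $u$ be a basis of $\mathcal U$, and let $Z_1,\dots,Z_r$ span the space of symmetric $Z$ with $u^TZu\in\mathcal V$. Put $v_i=u^TZ_iu$. For every $\omega\in\Omega$, the system $\xi^TZ_i\xi=v_i(\omega)$, $i=1,\dots,r$, has the solution $\xi=u(\omega)$. Hence it has a semialgebraic solution $u'(\omega)$. Then $u'^TZu'=u^TZu$ whenever $u^TZu\in\mathcal V$, so the components of $u'$ span a suitable $\mathcal U'$. ∎

## 3. Main results

We first record the representable cases. We then develop an obstruction for $n=3$, transfer it to all $n$, and finally treat matrices of bounded condition number.

The first statement is a consequence of the uncertainty relation [SMD] and parallels the fidelity program in [Wa].

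**Proposition 3.1.** *For $M\in\mathrm{SPD}(2n)$,*
$$
d_1(M)=\max\{s:\ M+\mathrm isJ\succeq0\},
$$
$$
\sum_{j=1}^nd_j(M)=\max\{\tfrac12\operatorname{tr}(J^TK):\ K\in\mathrm{Skew}(2n),\ M+\mathrm iK\succeq0\}.
$$
*Consequently, $\phi_\nu$ is semidefinite representable if $\nu_2=\dots=\nu_n$.*

*Proof.* Both maxima are invariant under symplectic congruence, so we may take $M=\operatorname{diag}(D,D)$. The first LMI splits into $2\times2$ blocks and reads $|s|\le d_j$ for all $j$. The second implies $K_{j,n+j}\le d_j$, with equality for the feasible matrix $K=JM$. If $\nu_2=\dots=\nu_n$, then $\phi_\nu=(\nu_1-\nu_n)d_1+\nu_n\sum_jd_j$. ∎

The obstruction comes from a four-dimensional group of triangular matrices. For $a>0$ and real $x,y,z,w$, let
$$
P=\begin{bmatrix}a&x&z\\0&1&y\\0&0&a\end{bmatrix},\qquad
Q=\begin{bmatrix}1/a&-x/a&w\\0&1&-y/a\\0&0&1/a\end{bmatrix}.\tag{3.1}
$$
Then
$$
PQ=I+sE_{13},\qquad s=aw+\frac{z-xy}{a}.\tag{3.2}
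$$
The matrices $P$ form a group $\Gamma$, which embeds in $\mathrm{Sp}(6)$ by $g\mapsto\operatorname{diag}(g,g^{-T})$. It acts on functions on $\Gamma$ by $(\rho_hu)(g)=u(gh)$. We denote by $\mathcal P$ the ring of finite real linear combinations of the powers $a^r$, $r\in\mathbb Q$.

The next lemma replaces semialgebraic squares by polynomial ones. Such a passage is central in [Sc], and rational exponents appear in [BKT, Thm. 3.15], where the relevant group is a torus. The proof below imitates that of Borel's fixed point theorem.

**Lemma 3.2.** *Let $\mathcal U$ be a finite-dimensional space of semialgebraic functions on $\Gamma$. If $\rho_hF\in\Sigma\mathcal U$ for all $h\in\Gamma$, then $F$ is a sum of squares in $\mathcal P[x,y,z]$.*

*Proof.* Consider the one-parameter subgroups
$$
\theta_1(t)=I+tE_{13},\quad\theta_2(t)=I+tE_{12},\quad\theta_3(t)=I+tE_{23},\quad\theta_4(t)=\operatorname{diag}(t,1,t),
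$$
the last one for $t>0$. Let $\Gamma_j$ be generated by the first $j$ of them. Then $\Gamma_0=\{I\}$, $\Gamma_4=\Gamma$, and $\theta_j$ normalizes $\Gamma_{j-1}$. We show by induction on $j$ that $\mathcal U$ may be taken $\Gamma_j$-invariant.

Assume that $\mathcal U$ is $\Gamma_{j-1}$-invariant, and write $\theta=\theta_j$ and $m=\dim\mathcal U$. Let $\mathcal U'$ consist of all finite pointwise limits
$$
\lim_{t\to\infty}\rho_{\theta(t)}u_t,
$$
where $t\mapsto u_t$ is a semialgebraic curve in $\mathcal U$, defined for large $t$. These limits are semialgebraic functions. By Lemma 2.2(ii), they form a space of dimension at most $m$.

Shifting or rescaling $t$ shows that $\mathcal U'$ is invariant under $\theta$. It is also invariant under every $h\in\Gamma_{j-1}$, because
$$
\rho_h\rho_{\theta(t)}u_t=\rho_{\theta(t)}\bigl(\rho_{\theta(t)^{-1}h\theta(t)}u_t\bigr).
$$
The curve in parentheses lies in $\mathcal U$. It is semialgebraic, since coordinates on $\mathcal U$ are linear combinations of finitely many point evaluations.

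Now fix $h\in\Gamma$ and select semialgebraic curves $u_{i,t}\in\mathcal U$ with $\rho_{\theta(t)^{-1}h}F=\sum_{i=1}^mu_{i,t}^2$. Then
$$
\rho_hF=\sum_{i=1}^m(\rho_{\theta(t)}u_{i,t})^2.
$$
At each point of $\Gamma$, the functions being squared are bounded and semialgebraic in $t$, so they converge. Thus $\rho_hF\in\Sigma\mathcal U'$, which completes the induction.

Let finally $\mathcal U$ be $\Gamma$-invariant. The matrix of $\rho_{\theta_j(t)}$ on $\mathcal U$ is a semialgebraic homomorphism in $t$. It is continuous at some point, and hence everywhere. So it has the form $e^{t\Lambda_j}$ for $j\le3$ and $e^{(\log t)\Lambda_4}$ for $j=4$.

The function $e^{\lambda t}$ is semialgebraic only for $\lambda=0$, the function $t^\lambda$ only for $\lambda\in\mathbb Q$, and $t^\lambda\log t$ never is. By the Jordan form, $\Lambda_1,\Lambda_2,\Lambda_3$ are nilpotent and $\Lambda_4$ is diagonalizable with rational eigenvalues. Since $u(P)=(\rho_Pu)(I)$ and
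$$
P=\theta_4(a)\,\theta_3(y)\,\theta_2(x/a)\,\theta_1(z/a),
$$
we conclude that $\mathcal U\subset\mathcal P[x,y,z]$. ∎

For fixed $a$, the condition $Q=P^{-1}$ is the single quadratic equation $s=0$. As in the S-lemma, one expects a Lagrange multiplier for it. The key point is that a sum-of-squares decomposition forces the same multiplier to work for every $a$.

**Lemma 3.3.** *Let $q$ be a polynomial of degree at most two in the entries of two $3\times3$ matrices. Suppose that $g\mapsto q(g,g^{-1})$ is a sum of squares in $\mathcal P[x,y,z]$. Then there is $\lambda\in\mathbb R$ such that $q(P,Q)\ge\lambda s$ for all pairs* (3.1).

*Proof.* Write $q(g,g^{-1})=\sum_iu_i^2$. The left-hand side is $q(P,Q)$ with $w=(xy-z)/a^2$. For fixed $a$, it has degree at most two in each of $x$ and $y$. It has degree at most four if $x,y,z$ are given the weights $1,1,2$.

Leading terms cannot cancel in a sum of squares, so each $u_i$ is a $\mathcal P$-linear combination of $1,x,y,z,xy$. Replacing $xy$ by $a^2w+z$ gives
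$$
\hat u_i=\alpha_iz+\beta_iw+\gamma_i+\gamma_i'x+\gamma_i''y,
$$
with coefficients in $\mathcal P$, and $\hat u_i=u_i$ where $s=0$.

For fixed $a$, the polynomial $q(P,Q)-\sum_i\hat u_i^2$ in $(x,y,z,w)$ has degree at most two and vanishes where $s=0$. Division with respect to $w$ shows that it is a multiple of $s$. Since $s$ has degree two,
$$
q(P,Q)=\sum_i\hat u_i^2+\lambda(a)\,s\qquad\text{with }\lambda\in\mathcal P.\tag{3.3}
$$

We compare coefficients in (3.3), writing $b=a+1/a$. In $q(P,Q)$, the coefficients of $z^2$ and $w^2$ are constant, those of $z$ and $w$ are $O(b)$, and the term free of $x,y,z,w$ is $O(b^2)$. These bounds are uniform in $a>0$.

The polynomial $s$ has no $z^2$, $w^2$, or constant term. Hence $\alpha_i,\beta_i=O(1)$ and $\gamma_i=O(b)$. The coefficients of $z$ and $w$ now give
$$
\lambda(a)/a=O(b),\qquad a\lambda(a)=O(b).
$$
Adding the absolute values shows that $\lambda$ is bounded on $(0,\infty)$. A bounded element of $\mathcal P$ is constant, and (3.3) yields the claim. ∎

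We now apply the two lemmas to the Brockett cost function.

**Proposition 3.4.** *Let $n=3$, $t\in\mathbb R$, and $p\in\mathbb N$. Suppose that for every compact $\mathcal C\subset\mathrm{BD}(6)$ there is a shadow $\mathcal K$ of size $p$ with*
$$
\{M\in\mathcal C:\ d_2(M)=d_3(M)=1\}\subset\mathcal K\subset\{M\in\mathrm{BD}(6):\ \phi_\nu(M)\ge t\}.
$$
*Then $t\le2\sqrt{\nu_2\nu_3}$.*

Note that $\phi_\nu\ge\nu_2+\nu_3$ on the left-hand set. Passing to a shadow thus loses at least the gap between an arithmetic and a geometric mean.

*Proof.* Adding $\eta>0$ to all weights preserves the hypothesis. By letting $\eta\to0$ at the end, we may assume $\nu_3>0$.

*Choice of the data.* Put
$$
\mu=\sqrt{\nu_2\nu_3},\qquad\tau=\frac{\nu_2-\nu_3}{\mu},\qquad T=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\qquad N_0=\operatorname{diag}(\nu_2,\nu_3).
$$
The matrices $\mu^2T^TT$ and $N_0^2$ have the same trace and determinant, so $\mu^2T^TT=ON_0^2O^T$ for an orthogonal $O$. Then $Y_0=\sqrt\mu\,ON_0^{-1/2}$ satisfies
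$$
Y_0N_0Y_0^T=\mu I_2,\qquad Y_0^{-T}N_0Y_0^{-1}=\mu T^TT.\tag{3.4}
$$
For $\varepsilon,\sigma,\delta\in(0,1)$, define
$$
D=\operatorname{diag}(\varepsilon,1,1),\qquad Y=\operatorname{diag}(\sigma,Y_0),\qquad L=\begin{bmatrix}1&0&0\\-\tau\delta&1&0\\1&0&1\end{bmatrix},
$$
$$
q(P,Q)=\|D^{1/2}LPYN^{1/2}\|^2+\|N^{1/2}Y^{-1}QL^{-1}D^{1/2}\|^2.
$$
For $g,h\in\Gamma$, let
$$
M_g=\operatorname{diag}\bigl((Lg)^TD(Lg),\ (Lg)^{-1}D(Lg)^{-T}\bigr),\qquad X_h=\operatorname{diag}\bigl(hY,(hY)^{-T}\bigr).
$$
The matrix $M_g$ has symplectic eigenvalues $\varepsilon,1,1$, and $X_h$ is symplectic. With $F(g)=q(g,g^{-1})-2t$, we have
$$
2f(M_g,X_h)-2t=F(gh).\tag{3.5}
$$

*From shadows to a multiplier.* Exhaust $\Gamma$ by compact sets $\Omega_1\subset\Omega_2\subset\cdots$, and let $\mathcal K_r$ be a shadow provided by the hypothesis for $\{M_g:g\in\Omega_r\}$. By Theorem 2.1, all the affine functions $2f(\cdot,X_h)-2t$ are nonnegative on $\mathcal K_r$. By Lemma 2.2(i) and (3.5), there is a space $\mathcal U_r$ of dimension at most $m=p^2+1$ such that every $\rho_hF$ is, on $\Omega_r$, a sum of $m$ squares from $\mathcal U_r$.

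Extend the functions in $\mathcal U_r$ by zero to $\Gamma$. For fixed $h$, the functions being squared are pointwise bounded in $r$, so they converge along a fixed free ultrafilter. Lemma 2.2(ii) gives one finite-dimensional space $\mathcal U$ with $\rho_hF\in\Sigma\mathcal U$ for all $h$.

The functions $\rho_hF$ are polynomials of degree at most two in $(g,g^{-1})$. By Lemma 2.2(iii), we may therefore take $\mathcal U$ to consist of semialgebraic functions. Lemmas 3.2 and 3.3 now provide $\lambda\in\mathbb R$ with
$$
q(P,Q)-2t\ge\lambda s\qquad\text{for all pairs (3.1)}.\tag{3.6}
$$

*Two test pairs.* Take $x=w=0$, so that $s=z/a$. Let $q_1$ and $q_2$ be the values of $q$ at
$$
(a,y,z)=(\delta^{-1},-\tau,-\delta^{-1})\qquad\text{and}\qquad(a,y,z)=(\delta,\tau,\delta^{-1}).
$$
At these points $s=-1$ and $s=\delta^{-2}$, respectively. Eliminating $\lambda$ from (3.6) gives
$$
q_1+\delta^2q_2\ge2t(1+\delta^2).\tag{3.7}
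$$

Let $\varepsilon\to0$ and then $\sigma\to0$. The last two columns of $QL^{-1}$ are those of $Q$, and their first entries vanish because $x=w=0$. Hence no term containing $\sigma^{-1}$ survives the first limit. By (3.4),
$$
\frac{q(P,Q)}{\mu}\ \longrightarrow\ \left\|\begin{bmatrix}1&y-\tau\delta z\\0&a+z\end{bmatrix}\right\|^2+\left\|T\begin{bmatrix}1&-y/a\\0&1/a\end{bmatrix}\right\|^2,
$$
and this limit equals
$$
2+(y-\tau\delta z)^2+(a+z)^2+\frac{1+(\tau-y)^2}{a^2}.
$$
Its values at the two points are $2+(1+4\tau^2)\delta^2$ and $4+\delta^2+2\delta^{-2}$. Thus (3.7) becomes
$$
\mu\bigl(4+(5+4\tau^2)\delta^2+\delta^4\bigr)\ge2t(1+\delta^2).
$$
Letting $\delta\to0$ gives $t\le2\mu$. ∎

For general $n$, we freeze all but three symplectic eigenvalues.

**Proposition 3.5.** *Let $c>0$ and $p\in\mathbb N$. Suppose that for every compact $\mathcal C\subset\mathrm{BD}(2n)$ there is a shadow $\mathcal H$ of size $p$ with*
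$$
\{(M,t):\ M\in\mathcal C,\ t\le c\,\phi_\nu(M)\}\subset\mathcal H\subset\operatorname{hyp}\phi_\nu.
$$
*Then, for every $j$ with $2\le j\le n-1$ and $\nu_j>0$,*
$$
c\le1-\frac{(\sqrt{\nu_j}-\sqrt{\nu_n})^2}{\nu_j+\dots+\nu_n}.\tag{3.8}
$$

*Proof.* Let $\eta\in(0,1)$ and $\Delta=\operatorname{diag}(\eta I_{j-2},I_{n-j-1})$. For $M=\operatorname{diag}(A,B)$ with $A,B\in\mathrm{Sym}(3)$, put $\iota(M)=\operatorname{diag}(A,\Delta,B,\Delta)$. Set $\nu'=(\nu_1,\nu_j,\nu_n)$ and
$$
s_j=\nu_j+\dots+\nu_n,\qquad b=\eta(\nu_2+\dots+\nu_{j-1})+\nu_{j+1}+\dots+\nu_{n-1}.
$$
For $M\in\mathrm{BD}(6)$, the rearrangement inequality gives $\phi_\nu(\iota(M))\le\phi_{\nu'}(M)+b$. If $d_2(M)=d_3(M)=1$, then the largest $n-j+1$ symplectic eigenvalues of $\iota(M)$ equal $1$, so $\phi_\nu(\iota(M))\ge s_j$.

Given a compact $\mathcal C\subset\mathrm{BD}(6)$, take $\mathcal H$ for $\iota(\mathcal C)$. The shadow $\mathcal K=\{M:(\iota(M),cs_j)\in\mathcal H\}$ has size $p$ and satisfies the hypothesis of Proposition 3.4 for the weights $\nu'$ and $t=cs_j-b$. Hence $cs_j-b\le2\sqrt{\nu_j\nu_n}$. As $\eta\to0$, we have $b\to s_j-\nu_j-\nu_n$, and (3.8) follows. ∎

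We can now answer the question from the introduction.

**Theorem 3.6.** *The following hold both on $\mathrm{SPD}(2n)$ and on $\mathrm{BD}(2n)$.*

i) *The function $\phi_\nu$ is semidefinite representable if and only if $\nu_2=\dots=\nu_n$.*

ii) *There exist $c>0$ and a semidefinite representable $\psi$ with $c\,\phi_\nu\le\psi\le\phi_\nu$ if and only if $k=1$ or $k=n$. Every such $c$ satisfies* (3.8).

*Proof.* If $\psi$ is as in (ii), then Proposition 3.5 applies with $\mathcal H=\operatorname{hyp}\psi$. When $\nu_2>\nu_n$, the choice $j=2$ gives $c<1$. Together with Proposition 3.1, this proves (i).

When $2\le k<n$, the choice $j=k$ gives $c\le0$, which is impossible. When $k=1$, take $\psi=\phi_\nu$. When $k=n$, take $\psi=\nu_n\sum_jd_j$ and $c=\nu_n/\nu_1$. ∎

For the distinct weights of [So], a representation thus exists only if $k=1$ or $n\le2$.

The symplectic eigenvalues of $\operatorname{diag}(A,B)$ are the square roots of the eigenvalues of $AB$. The sums of the smallest ones are Uhlmann's *partial fidelities*, which he proved to be jointly concave [Uh]. They are also the quantities in the minimization principle for the linear response eigenvalue problem [BL].

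**Corollary 3.7.**

i) *Let $2\le k<n$. Neither $d_1+\dots+d_k$ nor the partial fidelity*
$$
(A,B)\mapsto\sum_{j=1}^k\sqrt{\lambda_j(AB)},\qquad\lambda_1\le\dots\le\lambda_n,
$$
*on pairs of real or complex positive-definite $n\times n$ matrices, is within a constant factor of a semidefinite representable function.*

ii) *If $\nu_2>\nu_n$, then neither the convex hull of $\{X\tilde NX^T:X\in\mathrm{Sp}(2n)\}$ nor its closure is a spectrahedral shadow.*

*Proof.* Statement (i) is Theorem 3.6(ii) for the weights $(1,\dots,1,0,\dots,0)$. The complex case follows by restriction to real matrices.

Suppose that one of the sets in (ii) is a shadow. By Lemma 2.2(i), so is the set of all $(M,t)$ such that $\frac12\operatorname{tr}(MW)\ge t$ for every $W$ in it. By Theorem 2.1, its intersection with the shadow $\mathrm{SPD}(2n)\times\mathbb R$ is $\operatorname{hyp}\phi_\nu$. This contradicts Theorem 3.6(i). ∎

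The proof of Proposition 3.4 uses matrices of unbounded condition number. We show next that this cannot be avoided.

Identify $(\xi,\eta)\in\mathbb R^{2n}$ with $z=\xi+\mathrm i\eta\in\mathbb C^n$, and write a real $2n\times2n$ matrix as $Xz=Uz+V\bar z$. Then $X$ is symplectic if and only if $U^*V$ is symmetric and $U^*U-V^T\bar V=I$. Applying this also to $X^T$ gives
$$
U^*U-V^T\bar V=I=UU^*-VV^*\qquad\text{on }\mathrm{Sp}(2n).\tag{3.9}
$$
For $1\le l,r\le n$, define
$$
F_{lr}(X)=\sum_{i\ge l}\sum_{j\le r}\bigl(|u_{ij}|^2+|v_{ij}|^2\bigr)-\max\{r-l+1,0\}.
$$
With $M$ as in (1.1) and $d_0=\nu_{n+1}=0$, summation by parts yields
$$
f(M,X)-\phi_\nu(M)=\sum_{l,r}(d_l-d_{l-1})(\nu_r-\nu_{r+1})\,F_{lr}(SX).\tag{3.10}
$$
All coefficients in this sum are nonnegative.

The following local description of $F_{lr}$ is a second-order argument of the kind used for positivity certificates in [BSS]. Building a semidefinite representation from local data follows the idea of [HN].

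**Lemma 3.8.** *For all $l,r$ and $X_0\in\mathrm{Sp}(2n)$, there are a polynomial vector $\varphi$ and a symmetric polynomial matrix $C$ such that $F_{lr}=\varphi^TC\varphi$ on $\mathrm{Sp}(2n)$ and $C(X_0)\succ0$.*

*Proof.* For $l>r$ we can take $C=I$. So let $l\le r$, and write $F=F_{lr}$ and $m=r-l+1$. Put
$$
\alpha=\{1,\dots,l-1\},\quad\beta=\{l,\dots,r\},\quad\gamma=\{r+1,\dots,n\},
$$
and $\mathcal I=\beta\cup\gamma$, $\mathcal J=\alpha\cup\beta$. By (3.9), all row and column sums of the matrix $(|u_{ij}|^2-|v_{ij}|^2)$ equal $1$. Its sum over $\mathcal I\times\mathcal J$ therefore exceeds its sum over $\alpha\times\gamma$ by $m$. Hence
$$
F=2\|V_{\mathcal I\mathcal J}\|^2+\|U_{\alpha\gamma}\|^2-\|V_{\alpha\gamma}\|^2.\tag{3.11}
$$

Let $H_1$ be the group of symplectic maps that preserve $\mathbb C^\alpha$ and $\mathbb C^{\mathcal I}$ and are unitary on the latter. Define $H_2$ in the same way with $\mathbb C^\gamma$ and $\mathbb C^{\mathcal J}$. Then $F(h_1Xh_2)=F(X)$ for $h_i\in H_i$, and the three blocks in (3.11) vanish on $\mathcal Z=H_1H_2$.

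*The zeros of $F$.* The space $\{z\in\mathbb C^{\mathcal J}:Uz\in\mathbb C^{\mathcal I}\}$ has dimension at least $m$. Choose orthonormal vectors $z_1,\dots,z_m$ in it. By (3.9),
$$
F(X)+m=\|U_{\mathcal I\mathcal J}\|^2+\|V_{\mathcal I\mathcal J}\|^2\ge\sum_i\|Uz_i\|^2=m+\sum_i\|V\bar z_i\|^2.
$$
Thus $F\ge0$.

If $F(X)=0$, then $V_{\mathcal I\mathcal J}=0$, all $V\bar z_i$ vanish, and $U_{\mathcal I\mathcal J}$ vanishes on the orthogonal complement of the $z_i$ in $\mathbb C^{\mathcal J}$. After multiplication by unitary elements of $H_1$ and $H_2$, the map $X$ fixes $\mathbb C^\beta$ pointwise and preserves $\mathbb C^\alpha$. It then preserves their symplectic complement $\mathbb C^\gamma$, so $X\in\mathcal Z$. Hence $\mathcal Z$ is the zero set of $F$.

If $F(X_0)>0$, take $\varphi=1$ and $C=F$. Otherwise we may assume $X_0=I$, by invariance.

*The second derivative at $I$.* In the ring of real polynomial functions on $\mathrm{Sp}(2n)$, let $\mathfrak a$ be the ideal of $\mathcal Z$ and $\mathfrak m$ the ideal of $I$. Let $\varphi$ be a vector of generators of $\mathfrak a$ that includes the real and imaginary parts of the entries in (3.11). Then $F=\varphi^TC_0\varphi$ with a constant symmetric $C_0$.

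A tangent vector at $I$ is a pair $(\dot U,\dot V)$ with $\dot U$ skew-Hermitian and $\dot V$ symmetric. Let $\xi$ be its image under the derivative $\mathrm D\varphi(I)$. Since $\dot V_{\alpha\gamma}^T$ is a submatrix of $\dot V_{\mathcal I\mathcal J}$,
$$
\xi^TC_0\xi\ge\|\dot V_{\mathcal I\mathcal J}\|^2+\|\dot U_{\alpha\gamma}\|^2.
$$
If the right-hand side vanishes, then $\dot U_{\alpha\gamma}=0$ and $\dot V$ is supported on $\alpha\times\alpha$ and $\gamma\times\gamma$. The pair then lies in the sum of the Lie algebras of $H_1$ and $H_2$, so $\xi=0$. Thus $C_0$ is positive definite on the range $\mathcal E$ of $\mathrm D\varphi(I)$.

*Correction of $C_0$.* The set $\mathcal Z$ is an orbit of $H_1\times H_2$. The nonsingular locus of its Zariski closure is open, dense, and invariant, so it contains $\mathcal Z$. Locally at $I$, the ideal $\mathfrak a$ is therefore generated by part of a regular system of parameters [Ma, Thm. 14.2]. This gives $\mathfrak a\cap\mathfrak m^2=\mathfrak m\mathfrak a$ after localization. The equality also holds before localization, because $\mathfrak m$ annihilates the quotient of the two sides.

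Let $\xi_1,\xi_2,\dots$ be a basis of $\mathcal E^\perp$. Then $\xi_i^T\varphi\in\mathfrak a\cap\mathfrak m^2=\mathfrak m\mathfrak a$. So there are polynomial vectors $\sigma_i$ with $\sigma_i(I)=\xi_i$ and $\sigma_i^T\varphi=0$. The matrix $C=C_0+c\sum_i\sigma_i\sigma_i^T$ satisfies $F=\varphi^TC\varphi$, and $C(I)\succ0$ for large $c$. ∎

**Theorem 3.9.** *For all weights and every $\kappa\ge1$, the function $\phi_\nu$ is semidefinite representable on*
$$
\mathrm{SPD}_\kappa(2n)=\{M:\ sI\preceq M\preceq\kappa sI\text{ for some }s>0\}.
$$
*If $\nu_2>\nu_n$, the least size of a representation tends to infinity as $\kappa\to\infty$.*

*Proof.* The set $G_\kappa=\{X\in\mathrm{Sp}(2n):\|X\|_2^2\le\kappa\}$ is compact and closed under inversion. We first construct a finite-dimensional space $\mathcal U$ of functions on $G_\kappa$ such that
$$
F_{lr}(S\,\cdot\,)\in\Sigma\mathcal U\qquad\text{for all }S\in G_\kappa\text{ and all }l,r.\tag{3.12}
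$$

Fix $l,r$ and $S_0,X_0\in G_\kappa$, and apply Lemma 3.8 at $S_0X_0$. Write $C(SX)=B(S,\chi(X))$, where $\chi(X)$ is a vector of monomials and the symmetric matrix $B$ is polynomial in its first argument and linear in its second. Choose a simplex with vertices $v_i$ that contains $\chi(X_0)$ in its interior and is so small that all $B(S_0,v_i)$ are positive definite.

Let $b_i(X)$ be the barycentric coordinates of $\chi(X)$. For $(S,X)$ in a neighborhood of $(S_0,X_0)$, we have $b_i(X)>0$, $B(S,v_i)\succ0$, and
$$
F_{lr}(SX)=\sum_i\bigl\|\sqrt{b_i(X)}\,B(S,v_i)^{1/2}\varphi(SX)\bigr\|^2.
$$
As functions of $X$, the entries being squared are products of $\sqrt{b_i}$ with polynomials of bounded degree. They lie in a finite-dimensional space independent of $S$.

By compactness, $G_\kappa$ has a finite partition into sets $\Omega_1,\dots,\Omega_e$ such that each $\Omega_i\times\Omega_j$ lies in one of these neighborhoods. Multiply the corresponding space by the indicator function of $\Omega_j$, sum over all $i,j,l,r$, and add the constants. The resulting space $\mathcal U$ satisfies (3.12).

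Now let $sI\preceq M\preceq\kappa sI$ with $s>0$, and take $S$ from (1.1). Proposition 3.1 gives $d_1\ge s$. Hence $sS^TS\preceq M\preceq\kappa sI$, so $S\in G_\kappa$. We claim that
$$
t\le\phi_\nu(M)\iff f(M,\cdot)-t\in\Sigma\mathcal U.
$$
The forward implication follows from (3.10) and (3.12). The reverse one follows by evaluating at $S^{-1}\in G_\kappa$.

For a basis $u$ of $\mathcal U$, the right-hand side says that $f(M,\cdot)-t=u^TZu$ for some $Z\succeq0$. This identity defines a linear subspace of the triples $(M,t,Z)$, and $\mathrm{SPD}_\kappa(2n)$ is a shadow. This proves representability.

Finally, suppose that the sizes stay bounded along a sequence $\kappa\to\infty$. Every compact subset of $\mathrm{BD}(2n)$ lies in one of the corresponding cones. Proposition 3.5 then applies with $c=1$, which is impossible if $\nu_2>\nu_n$. ∎

## 4. Conclusion

Among the symplectic Brockett minima, only the nonnegative combinations of $d_1$ and $d_1+\dots+d_n$ are semidefinite representable. For $2\le k<n$, even a constant-factor approximation is impossible. These statements concern modeling by LMIs, since $\phi_\nu$ itself is easy to evaluate. A bound on the condition number restores representability, at a size that must grow with the bound.

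Two quantitative questions remain open. We have not determined the growth rate in Theorem 3.9, and we do not claim that the bound (3.8) is optimal when all weights are positive.
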